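\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\GEP}{\mathrm{GEP}}
\newcommand{\MI}{\mathsf{I}}
\begin{document}
\title{Exact Error Limits for Asynchronous Two-User Random Access on Gaussian and Modulo-Additive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study frame-asynchronous two-user random access with arbitrary codes and an arbitrary receiver. Each packet is active independently with probability $p$ and is encoded on its own, without sensing or feedback. All packets have one rate, between half the sum capacity and the single-user capacity. The channel is modulo-additive, or Gaussian with a common power limit on both overlap segments of every codeword. For long codewords and then long frames, and apart from countably many threshold rates, the least packet-averaged generalized error performance is
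$\min\{1/n,\ p^{n-1}(n-(n-\sigma)p^{\sigma})/\sigma\}$,
where $n\ge2$ and $\sigma\in\{1,2\}$ are explicit functions of the rate and the offset. At the best offset, the i.i.d.\ codes considered by Mirhosseini and Luo attain this value if periodic idling is allowed. In a range of other offsets, structured codes lose fewer packets than i.i.d.\ uniform or Gaussian codes that transmit every active packet. In the lower half of the rate range, the best offset strictly outperforms every synchronous scheme. For a modulo-additive channel of capacity $C$, we also let messages be decoded in part. We find the full capacity region and the maximum throughput, $C\max_{k\ge2}k(p-p^k)/(k-1)$.
\end{abstract}

\section{Introduction}
A random access user must encode a packet without knowing which other packets will overlap it, so some packets may be lost however long the codewords are. The coding theory of \cite{LE}, \cite{Luo} accounts for this by asking the receiver to decode only when the users' choices lie in an operation region. Mirhosseini and Luo \cite{ML} extended this framework to two users whose codewords are offset in time. They use i.i.d.\ codebooks and one sub-decoder for each subset of the $2L$ packets in a frame, and they give upper bounds on a weighted error probability, the \emph{generalized error performance} (GEP). They give no lower bound. It is thus open how much other codes or receivers could gain, and whether the offset helps or hurts.

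Earlier converses do not answer these questions. Bandemer, El Gamal and Kim \cite{BEK} optimize the receiver for a fixed random ensemble. The closest result for all codes is due to Minero, Franceschetti and Tse \cite{MFT}. Following the layered approach of \cite{Medard}, they found the capacity region of \emph{synchronous} two-user on/off access over a deterministic additive channel. Offsets are known to improve error exponents for users that are always active \cite{CFK}, and to help particular schemes \cite{ZigZag}, \cite{Sandgren}, \cite{Fengler}. We know of no earlier exact loss probability or throughput, over all codes, for offset packets with random activity.

This paper determines the limiting GEP for independent on/off traffic with equal rates. The channel is modulo-additive, or Gaussian with a per-segment power limit. The converse shows that every run of packets whose total rate is too high contains a sub-run in which no packet can be decoded. The code controls where these sub-runs lie, which leads to a covering problem on a line. Its optimum is always one of two extremes: sacrifice isolated packets periodically, or lose the shortest overloaded runs in full. Both extremes are achievable.

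We then allow messages to be decoded in part. For modulo-additive channels we obtain the capacity region for every frame length and offset, which extends the equal-strength case of the two-user theorem of \cite{MFT}. Every code turns out to be dominated by a mixture of interference-free transmissions and simple codes on runs of packets, which can be decoded in the manner of ZigZag \cite{ZigZag}. This decomposition is an entropy analogue of Gabriel's decomposition of a chain of linear maps into intervals \cite{Gabriel}.

\section{Frame Synchronous Transmission}\label{SecSync}
Logarithms are natural. The channel is $Y=X_1+X_2+Z$ with i.i.d.\ noise, and an idle user sends $0$. We treat two cases.
\begin{itemize}
\item \emph{Modulo-additive.} The alphabet is a finite abelian group $\mathbb G$, and $C=\log|\mathbb G|-H(Z)>0$. Put $C_1=C_2=C$.
\item \emph{Gaussian.} $Z\sim\mathcal N(0,1)$, and both users have power limit $P>0$. Put $C_m=\frac12\log(1+mP)$ for $m=1,2$.
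\end{itemize}
In both cases $J=2C_1-C_2$ is positive. We write the rate of a packet as
\begin{equation}\label{rate}
r=C_2/2+\theta J,\qquad 0<\theta<1/2,
\end{equation}
which covers the range $C_2/2<r<C_1$.

A frame has $L$ packets from each user, each of $N$ symbols. The $j$th packets of users 1 and 2 are numbered $2j-1$ and $2j$, and are called \emph{partners}. Let $U=\{1,\dots,2L\}$. Each packet belongs to the active set $A\subseteq U$ independently with probability $p\in(0,1)$. The messages $W_v$ are independent and uniform on $M=\lceil e^{Nr}\rceil$ values, and are independent of $A$ and the noise.

An active packet $v$ is sent as $x_v(W_v,\omega)$, where $x_v$ is any map that obeys the power limit. The variable $\omega$ is independent of the messages, the activity and the noise. It represents codebook seeds and random choices among coding options. The receiver knows the codebooks and observes the whole frame, but is not told $A$. For each $v$ it outputs $\hat W_v$, a message or a collision report. Our lower bounds remain valid if it is given both $A$ and $\omega$. Define
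\begin{equation}\label{GEPdef}
\GEP=\frac1{2L}\sum_{v\in U}\mathbb P[\hat W_v\ne W_v\mid v\in A].
\end{equation}
The $v$th term is the message-averaged GEP of \cite{ML} for target packet $v$. Its operation region is $\{v\in A\}$, and its weights are the traffic law conditioned on that event. We average over both users, since otherwise user 2 could simply stay silent.

We write $\GEP^*$ for the limit of the infimum of (\ref{GEPdef}) over all encoders and receivers, as $N\to\infty$ and then $L\to\infty$. A formula for such a limit asserts that the iterated lower and upper limits both equal it. The synchronous value will serve as a benchmark.

\begin{theorem}\label{ThmSync}
If partners occupy the same $N$ symbols, then $\GEP^*=\min\{1/2,\,p\}$ at every rate (\ref{rate}).
\end{theorem}
\begin{proof}
This is the case $\alpha=0$ of Theorem \ref{ThmMain}, in which $n=\sigma=2$.
\end{proof}

\section{Frame Asynchronous Transmission}
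\subsection{Asynchronous Model and Notations}
Now delay user 2 by $T_2=\lfloor\alpha N\rfloor$ symbols, where $\alpha\in[0,1/2]$. A larger offset only exchanges the roles of the users, up to the ends of the frame. The code designer and the receiver know the offset.

The codeword boundaries cut the frame into \emph{segments} $e=0,\dots,2L$, and packet $v$ occupies segments $v-1$ and $v$. Segment $e$ has $\kappa_eN+O(1)$ symbols, where $\kappa_e=\alpha$ for even $e$ and $\kappa_e=1-\alpha$ for odd $e$. In the Gaussian case we require every codeword to have average power at most $P$ \emph{on each of its two segments}.

For an interval of packets $I=[i,j]$, put $\beta(I)=(\kappa_{i-1}+\kappa_j)/2$. Explicitly,
\[
\beta(I)=\begin{cases}1/2,&|I|\text{ odd},\\ \alpha,&|I|\text{ even and }i\text{ odd},\\ 1-\alpha,&|I|\text{ even and }i\text{ even}.\end{cases}
\]
If only $I$ is active, its two outer segments carry one packet each and its inner segments carry two. Their capacities add up to
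\begin{equation}\label{cap}
C_1(\kappa_{i-1}+\kappa_j)+C_2\sum_{e=i}^{j-1}\kappa_e=|I|\,C_2/2+\beta(I)J .
\end{equation}
We call $I$ \emph{overloaded} if $|I|r$ exceeds (\ref{cap}), that is, if $|I|\theta>\beta(I)$.

Let $n\ge2$ be the least length of an overloaded interval in a long frame. The overloaded intervals of length $n$ are called \emph{windows}. Set $\sigma=1$ if every interval of length $n$ is a window. Otherwise set $\sigma=2$; then $n$ is even, and the windows are the intervals of length $n$ that start at an odd index. We call $(\theta,\alpha)$ \emph{regular} if $|I|\theta\ne\beta(I)$ whenever $|I|\le n$. For each $\alpha$ this excludes only countably many rates. Finally, put
\begin{equation}\label{Fdef}
F(n,\sigma)=p^{n-1}\,\frac{n-(n-\sigma)p^{\sigma}}{\sigma}.
\end{equation}

\subsection{Optimal $\GEP$ over All Codes}
The next theorem is our main result.

\begin{theorem}\label{ThmMain}
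For either channel and every regular $(\theta,\alpha)$,
\begin{equation}\label{main}
\GEP^*=\min\left\{\frac1n,\ F(n,\sigma)\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

\begin{corollary}\label{CorOffset}
Suppose that $1/(2\theta)$ is not an integer. Let
\[
n_0=\left\lceil\frac1{2\theta}\right\rceil,\qquad \sigma_0=\gcd(n_0,2),\qquad \alpha_0=\frac{\lfloor (n_0-1)/2\rfloor}{n_0-1}.
\]
The least limiting GEP over all offsets is $\min\{1/n_0,F(n_0,\sigma_0)\}$, and it is attained at $\alpha_0$. Synchronous transmission is optimal if $\theta>1/4$ and strictly suboptimal if $\theta<1/4$.
\end{corollary}
\begin{proof}
At every offset, the intervals of length $n_0$ that start at an index $\equiv1\pmod{\sigma_0}$ are overloaded. The converse in Appendix \ref{AppMain} needs nothing more, so it gives the lower bound.

If $n_0$ is odd, then $\alpha_0=1/2$ and $\beta\equiv1/2$. If $n_0$ is even, then $(n_0-1)\theta<1/2$ gives $\alpha_0<n_0\theta<1-\alpha_0$, and also $(n_0-2)\theta<\alpha_0$ when $n_0>2$. In both cases $(\theta,\alpha_0)$ is regular with $(n,\sigma)=(n_0,\sigma_0)$.

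If $\theta>1/4$, then $\alpha_0=0$. If $\theta<1/4$, then $n_0\ge3$, so $1/n_0<1/2$. Moreover, either $1/n_0<p$ or $F(n_0,\sigma_0)<n_0p^{n_0-1}\le p$.
\end{proof}

For example, take $p=1/2$ and $\theta=0.06$. On the Gaussian channel with $P=15$, this is about $1.33$ bits per symbol. In the limit, every synchronous scheme loses at least half of the active packets. With a half-packet offset, the optimal loss is $5/256\approx0.0195$.

\textit{Remark 1}. For any operation region, the GEP in the sense of \cite{ML}, plus the weight outside that region, is at least the loss probability of the target packet. Hence (\ref{main}) is also the least average weight that must be left outside the operation regions for that GEP to vanish. Our constructions attain it with an empty margin, because the receiver learns $A$ and reports a collision for each packet that it gives up.

\subsection{$\GEP$ of I.I.D.\ Codes}
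A \emph{standard codebook} has i.i.d.\ symbols. They are uniform in the modulo-additive case. In the Gaussian case they are $\mathcal N(0,P(1-N^{-1/4}))$, and a codeword that violates the power limit, an event of vanishing probability, is replaced by zero.

The \emph{standard scheme} transmits every active packet with its own independent standard codebook. The codebook covers the whole packet, except for $o(N)$ symbols that signal activity. This is the ensemble of \cite{ML} with the capacity-achieving input distribution. Let $\GEP_{\rm iid}$ be its limiting GEP under the best receiver.

\begin{theorem}\label{ThmIID}
For either channel and every regular $(\theta,\alpha)$,
\[
\GEP_{\rm iid}=\begin{cases}F(n,\sigma),&\sigma=1\ \text{ or }\ \theta<1/2-\alpha,\\ F(n,2)+p^n(1-p),&\sigma=2\ \text{ and }\ \theta>1/2-\alpha.\end{cases}
\]
These values are attained by sub-decoders that decode either one packet or one maximal run of active packets.
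\end{theorem}
\begin{proof}
See Appendix \ref{AppIID}.
\end{proof}

\textit{Remark 2}. The first case applies at the best offset, since $1/2-\alpha_0=1/(2n_0-2)>\theta$ for even $n_0$. The value $1/n$ is also attained with standard codebooks, by idling every $n$th packet. At the best offset, therefore, no code or receiver improves on the limiting GEP available from the codes and sub-decoders of \cite{ML}. In the second case, the structured code of Appendix \ref{AppMain} removes the term $p^n(1-p)$. For instance, if $\alpha=1/3$, $\theta=1/4$ and $p\le1/2$, then $\GEP^*=p$ while $\GEP_{\rm iid}=p+p^2(1-p)$.

\section{Discussion on Partial Decoding}
So far a message has been decoded entirely or lost. We now measure the cost of this requirement on the modulo-additive channel. Let each $W_v$ consist of independent uniform parts of arbitrary sizes, with the number of parts bounded as $N\to\infty$. For $v\in A$, let $Nd_v(A)$ be the expected total size, in nats, of the correctly decoded parts of $W_v$, given $A$. An array indexed by the pairs $v\in A\subseteq U$ is \emph{achievable} if, for some sequence of schemes, each entry is at most $\liminf_N d_v(A)$.

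\begin{theorem}\label{ThmRegion}
Fix a modulo-additive channel, $L$ and $\alpha$. An array $(d_v(A))$ is achievable if and only if there are nonnegative numbers $u_v^-,u_v^+$ for $v\in U$, and $c_K$ for the intervals $K\subseteq U$ with $|K|\ge2$, such that
\begin{align}
u_e^++u_{e+1}^-+\sum_{K\supseteq\{e,e+1\}}c_K&\le C\kappa_e,&&0\le e\le2L,\label{pack}\\
d_v(A)&\le u_v^-+u_v^++\sum_{K\ni v,\ K\not\subseteq A}c_K,&&v\in A\subseteq U.\label{deliver}
\end{align}
Here $u_0^+=u_{2L+1}^-=0$.
\end{theorem}

The numbers $u_v^\pm$ are rates sent without interference. The number $c_K$ is a rate that every active packet of $K$ delivers unless all of $K$ is active.

Let $h(t)=tp^t$. For $\nu\ge1$, let $\breve h(\nu)$ be the infimum of $\sum_k\mu_kh(k)$ over finitely supported distributions $\mu$ on the positive integers with mean $\nu$.

\begin{corollary}\label{CorSplit}
Allow partial decoding on a modulo-additive channel, and let $N\to\infty$ and then $L\to\infty$. The following values are optimal over all offsets, and both are obtained at $\alpha=1/2$.
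\begin{enumerate}
\item With unrestricted rates, the largest expected throughput per channel use is
\begin{equation}\label{thr}
C\,\max_{k\ge2}\frac{k\,(p-p^k)}{k-1}.
\end{equation}
\item If every message has total rate (\ref{rate}), the least ratio of expected lost data to expected offered data is $\breve h(\nu)/(p\nu)$, where $\nu=1+1/(2\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Appendix \ref{AppRegion} proves Theorem \ref{ThmRegion} and this corollary.
\end{proof}

At $\alpha=0$, (\ref{pack}) allows $c_K>0$ only for a pair of partners. The throughput is then $C\max\{2p(1-p),p\}$, as found in \cite{MFT} for the noiseless binary channel. Expression (\ref{thr}) is larger exactly when $p>1/3$. At $p=1/2$ it is $75C/128$, against $C/2$. In the example $p=1/2$, $\theta=0.06$, partial decoding lowers the optimal loss from $0.0195$ to $23/7168\approx0.0032$.

\section{Conclusion}
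For independent on/off traffic with equal rates, we found the limiting GEP of asynchronous two-user random access over all codes, away from threshold rates. The result holds on modulo-additive channels and on the Gaussian channel with a per-segment power limit. At the best offset, i.i.d.\ codes with optional periodic idling are optimal. On modulo-additive channels we also determined the further gain from partial decoding. We have not treated a power limit imposed only on whole codewords, partial decoding on the Gaussian channel, or more than two users.

\appendices
\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}
Throughout the appendices, $L$ is fixed while $N\to\infty$. A \emph{cluster} is a maximal run of active packets.

\subsection*{Achievability}
Choose a symbol $a$ such that $a+Z$ and $Z$ have different laws. In the modulo-additive case one exists because $C>0$, and in the Gaussian case we take $a=\sqrt P$. In each odd segment, reserve a separate block of $\lceil\sqrt N\rceil$ symbols for each of the two partners. An active packet sends $a$ in its own block and $0$ in the other. The receiver then learns $A$ with probability $1-o(1)$.

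We use the multiple access coding theorem \cite[Ch.~4]{EGK} in the following form.

\begin{lemma}\label{LemMAC}
Let $I$ be an interval of active packets. In each segment $e$, select $\lambda_eN+o(N)$ symbols on which the packets outside $I$ are silent. Let each $v\in I$ send $Nr_v$ nats with an independent standard codebook on the selected symbols of its two segments. Joint decoding has vanishing error probability if
\begin{equation}\label{mac}
\sum_{v=i}^jr_v<C_1(\lambda_{i-1}+\lambda_j)+C_2\sum_{e=i}^{j-1}\lambda_e\qquad\text{for all }[i,j]\subseteq I.
\end{equation}
\end{lemma}
The usual statement has one constraint for each subset of $I$. Different maximal runs of a subset touch disjoint segments, so its constraint is the sum of the constraints (\ref{mac}) for its runs.

\emph{The value $1/n$.} Discard every packet whose index is a multiple of $n$, and use standard codebooks for the others. Every transmitted run has fewer than $n$ packets. By regularity, Lemma \ref{LemMAC} applies to it with $\lambda_e=\kappa_e$. The limiting GEP is $1/n$.

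\emph{The value $F(n,\sigma)$.} A packet $v$ away from the ends of the frame lies in $n/\sigma$ windows. Those among them that are fully active are consecutive. The indicator that there is at least one is therefore their number minus the number of consecutive fully active pairs. Its expectation is
\[
\frac n\sigma\,p^n-\Big(\frac n\sigma-1\Big)p^{n+\sigma}=pF(n,\sigma).
\]
It thus suffices to decode every active packet that lies in no fully active window. If $\sigma=1$, such a packet has a cluster shorter than $n$, and the standard scheme decodes it by Lemma \ref{LemMAC}.

For $\sigma=2$ we use a \emph{zigzag code of width $c$} on an interval $K$. It reserves $cN$ symbols in each of the $|K|-1$ inner segments of $K$. On these symbols, using standard codebooks, the two end packets send message parts of rate just below $cC_1$. The other packets of $K$ send parts of rate just below $cC_2$.

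Consider a proper subinterval of $K$ with $m$ packets. If it contains an end of $K$, its rate is below $c(C_1+(m-1)C_2)$. Otherwise its rate is below $cmC_2\le c(2C_1+(m-1)C_2)$. These are the conditions (\ref{mac}). So all transmitted parts are decoded unless $K\subseteq A$.

Since $\sigma=2$, regularity lets us choose $\theta'>\theta$ with $n\theta'<1-\alpha$ and $(n-2)\theta'\le\alpha$. Put a zigzag code of width $c=2\theta'$ on every window, using disjoint symbols. Include the windows that extend beyond the frame, and treat their missing packets as idle. An odd segment is inner to $n/2$ windows and an even segment to $n/2-1$, so the codes fit.

On the remaining symbols of each segment, both packets send further parts at just below $C_2/2$ nats per symbol. These parts are always decodable. Each packet lies in $n/2$ windows and is an end of exactly one. Its total rate can therefore be made arbitrarily close to
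\[
cC_1+\Big(\frac n2-1\Big)cC_2+\big(1-(n-1)c\big)\frac{C_2}2=\frac{C_2}2+\theta'J>r .
\]
An active packet that lies in no fully active window has all its parts decoded, as required.

\subsection*{Converse: intervals that cannot be decoded}
The converse uses only that $n\ge2$, that $\sigma\in\{1,2\}$ divides $n$, and that the intervals of length $n$ starting at indices $\equiv1\pmod\sigma$ are overloaded. We continue to call these intervals windows.

Condition on $\omega$, so that the code is deterministic. Draw messages for all packets, including the idle ones. For $S\subseteq U$, let $Y_S=\sum_{v\in S}x_v(W_v)+Z$ be the output that would result if $S$ were the active set. Write $\pi$ for posterior probabilities, evaluated at the true messages, and put
\[
\phi(S)=-\log\pi(W_S\mid Y_S)\ge0,\qquad\phi(\emptyset)=0.
\]
Let $v$ lie in an interval $I$, and let $I',I''$ be the parts of $I$ to its left and right. Given $W_v$, its codeword can be subtracted, and $I'$ and $I''$ touch disjoint segments. The chain rule for posteriors gives
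\begin{equation}\label{chain}
-\log\pi(W_v\mid Y_I)=\phi(I)-\phi(I')-\phi(I'').
\end{equation}

The next lemma is a sum-rate strong converse of the kind proved in \cite{FT}. The idea of enlarging the reference variance on a few eigen-directions appears in \cite{Tan}.

\begin{lemma}\label{LemSpec}
For every interval $I$ and every $\epsilon>0$, uniformly over codes,
\[
\mathbb P\big[\phi(I)\ge NJ(|I|\theta-\beta(I))-\epsilon N\big]\to1.
\]
\end{lemma}
\begin{proof}
Restrict all sequences to the segments that $I$ touches. Let $f_Z$ and $f_Y$ be the densities, or mass functions, of the noise and of $Y_I$. Then $\phi(I)=|I|\log M-\log(f_Z(Z)/f_Y(Y_I))$. For any density $q$, Markov's inequality gives $\log(q(Y_I)/f_Y(Y_I))\le\sqrt N$ with probability at least $1-e^{-\sqrt N}$.

We take $q$ to be a product over segments. Consider a segment with $k\le N$ symbols that carries $m\in\{1,2\}$ packets of $I$, with noise $z$ and output $y$. By (\ref{cap}), it suffices to show that $\log(f_Z(z)/q(y))\le kC_m+o(N)$ in probability. In the modulo-additive case, take $q$ uniform and apply the law of large numbers.

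In the Gaussian case, $y=x+x'+z$ with independent terms, where $x'=0$ if $m=1$. Let $\Pi$ project onto the eigenspaces of $\mathbb E[xx^\top]$ with eigenvalue at most $\sqrt N$. This matrix has trace at most $PN$, so the kernel of $\Pi$ has dimension at most $P\sqrt N$. Let $q$ be centered Gaussian, with variance $1+mP$ on the range of $\Pi$ and variance $N$ on its kernel. Then
\[
\log\frac{f_Z(z)}{q(y)}\le kC_m+\frac{P\sqrt N}2\log N+\frac{\|y\|^2}{2N}+\frac{\|\Pi y\|^2}{2(1+mP)}-\frac{\|z\|^2}2,
\]
and
\[
\|\Pi y\|^2\le mkP+\|z\|^2+2\langle\Pi x,x'\rangle+2\langle\Pi(x+x'),z\rangle .
\]
By independence, the two inner products have second moments at most $PN^{3/2}$ and $4PN$. Also $\mathbb E\|y\|^2=O(N)$, and $\|z\|^2$ has mean $k$ and variance $2k$. The claim follows from Markov's and Chebyshev's inequalities.
\end{proof}

Call an interval $I$ \emph{blocked} if $\pi(W_v\mid Y_I)\le e^{-\sqrt N}$ for every $v\in I$. The family of blocked intervals depends only on the messages and the noise, so it is independent of $A$.

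Suppose that no subinterval of $I$, including $I$ itself, is blocked. Then (\ref{chain}) gives $\phi(I)<\sqrt N+\phi(I')+\phi(I'')$ for some $v\in I$. By induction, $\phi(I)\le|I|\sqrt N$. Lemma \ref{LemSpec} now shows that, with probability $1-o(1)$, every window contains a blocked interval.

Fix $v\in I\subseteq A$. The output $Y_A$ is $Y_I$ plus independent codewords, so $\hat W_v$ and $W_v$ are conditionally independent given $Y_I$. Conditioning on $(Y_I,\hat W_v)$, as in \cite{PV}, gives
\begin{equation}\label{guess}
\mathbb P\big[\hat W_v=W_v,\ \pi(W_v\mid Y_I)\le e^{-\sqrt N}\ \big|\ A\big]\le e^{-\sqrt N}.
\end{equation}
Take a union bound over $v$ and $I$. With probability $1-o(1)$, every packet in a fully active blocked interval is lost.

\subsection*{Converse: the covering problem}
Put $\gamma=p\min\{1/n,F(n,\sigma)\}$, and recall that $h(t)=tp^t$.

\begin{lemma}\label{LemCalc}
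If $\sigma\le t\le n$ and $0\le x\le n+\sigma-t$, then $h(t)-(t-x)^+p^{t+x}\ge\gamma x$.
\end{lemma}
\begin{proof}
The function $x\mapsto(t-x)^+p^x$ is a product of nonnegative, nonincreasing convex functions, so it is convex. Hence the left side is concave in $x$. It vanishes at $x=0$, so it suffices to treat $x=s-t$, where $s=n+\sigma$. We must show that
\begin{equation}\label{need}
h(t)-(2t-s)^+p^s\ge\gamma(s-t),\qquad\sigma\le t\le n.
\end{equation}

We first check that $h(\sigma)\ge\gamma n$. If $\sigma=1$ or $p\ge1/2$, then $h(\sigma)\ge p\ge\gamma n$. If $\sigma=2$ and $p<1/2$, then $\gamma n\le npF(n,2)\le n^2p^n/2\le2p^2$, because $n^2\le2^n$ for even $n$.

Let $\psi(t)=h(t)-(2t-s)p^s-\gamma(s-t)$. Since $2\sigma\le s$, we have
\[
\psi(\sigma)\ge0,\qquad\psi(n)=\sigma\big(pF(n,\sigma)-\gamma\big)\ge0,\qquad\psi(s)=0.
\]
The function $\psi$ is concave below $t_0=2/\log(1/p)$ and convex above it. If $t_0\le t\le n$, convexity on $[t,s]$ and $\psi(n)\ge0=\psi(s)$ force $\psi(t)\ge0$. On $[\sigma,\min\{t_0,n\}]$, if this interval is nonempty, $\psi$ is concave and nonnegative at both ends. So $\psi\ge0$ on $[\sigma,n]$, which proves (\ref{need}) for $t\ge s/2$.

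On $[\sigma,s/2]$, the function $\log(h(t)/(s-t))$ has second derivative $(s-t)^{-2}-t^{-2}\le0$. We have shown that it is at least $\log\gamma$ at both ends. This proves (\ref{need}) there too.
\end{proof}

\begin{lemma}\label{LemCover}
Let $L\ge n$, and let $\mathcal B$ be a fixed family of nonempty intervals such that every window contains a member of $\mathcal B$. Then
\[
\mathbb E\,\Big|\bigcup\{I\in\mathcal B:I\subseteq A\}\Big|\ge\gamma(2L-2n).
\]
\end{lemma}
\begin{proof}
Pass to a minimal subfamily with the same property. Each member then has a window that contains it and no other member. In particular, no member contains another. List them as $I_1,\dots,I_m$, with both endpoints increasing. Then $I_1$ lies in the first window and $I_m$ in the last.

For $k<m$, let $K$ be the last window that contains $I_k$. Some window contains $I_{k+1}$ but not $I_k$, and it must come after $K$. So $K$ has a successor $K^+$. That window starts after $I_k$ starts, and hence contains some $I_j$ with $j>k$. It follows that
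\begin{equation}\label{hull}
I_k\cup I_{k+1}\subseteq K\cup K^+,\qquad|K\cup K^+|=n+\sigma .
\end{equation}
Let $\ell_k=|I_k|\le n$, and let $s_k\le n+\sigma$ be the length of the smallest interval containing $I_k\cup I_{k+1}$.

For given $v$ and $A$, the indices $k$ with $v\in I_k\subseteq A$ are consecutive. Counting these indices and subtracting the consecutive pairs shows that the expected size of the union is
\[
\sum_{k=1}^mh(\ell_k)-\sum_{k=1}^{m-1}(\ell_k+\ell_{k+1}-s_k)^+p^{s_k}\ \ge\ \sum_{k=1}^{m-1}\Delta_k,
\]
where
\[
\Delta_k=\frac{h(\ell_k)+h(\ell_{k+1})}2-(\ell_k+\ell_{k+1}-s_k)^+p^{s_k}.
\]

If $\sigma=2$ and $I_k$ is a single packet, let $\hat I_k$ consist of that packet and its partner. Otherwise let $\hat I_k=I_k$. Let $z_k$ be the midpoint of $\hat I_k$. We claim that $\Delta_k\ge\gamma(z_{k+1}-z_k)$.

Suppose first that $\ell_k,\ell_{k+1}\ge\sigma$. We have
\[
(\ell_k+\ell_{k+1}-s_k)^+\le\tfrac12(2\ell_k-s_k)^++\tfrac12(2\ell_{k+1}-s_k)^+ .
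\]
Apply Lemma \ref{LemCalc} with $x=s_k-t$, for $t=\ell_k$ and for $t=\ell_{k+1}$, and average. This gives
\[
\Delta_k\ge\gamma\Big(s_k-\frac{\ell_k+\ell_{k+1}}2\Big)=\gamma(z_{k+1}-z_k).
\]

Otherwise $\sigma=2$ and one of the two intervals is a single packet. They are then disjoint, so $\Delta_k=(h(\ell_k)+h(\ell_{k+1}))/2$. For every $j$ we have $h(\ell_j)\ge\gamma(n+2-|\hat I_j|)$. This follows from Lemma \ref{LemCalc} if $\ell_j\ge2$, and from $p\ge\gamma n$ if $\ell_j=1$. The set $K\cup K^+$ in (\ref{hull}) is a union of partner pairs, so it contains $\hat I_k$ and $\hat I_{k+1}$. Hence $z_{k+1}-z_k\le n+2-(|\hat I_k|+|\hat I_{k+1}|)/2$, and the claim holds again.

Sum over $k$, and use $z_1\le n$ and $z_m>2L-n$.
\end{proof}

\subsection*{Final step}
Condition on the messages and the noise, and apply Lemma \ref{LemCover} to the blocked intervals. The expected number of lost active packets is at least $\gamma(2L-2n)-o(1)$, uniformly over codes. This number equals $2Lp\,\GEP$. Averaging over $\omega$, we obtain for every scheme
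\[
\liminf_{N\to\infty}\GEP\ge\Big(1-\frac nL\Big)\min\Big\{\frac1n,\,F(n,\sigma)\Big\}.
\]
Letting $L\to\infty$ proves the theorem. \qed

\section{Proof of Theorem \ref{ThmIID}}\label{AppIID}
When $\sigma=2$, call an active packet \emph{loose} if its partner is idle and the $n$ packets on its other side are all active. Those $n$ packets form a window. A loose packet lies in no fully active window. Away from the ends of the frame, an active packet is loose with probability $p^n(1-p)$.

\subsection*{Upper bound}
Every interval of $n+1$ packets contains a window. By regularity, a cluster that contains no window therefore satisfies (\ref{mac}) with $\lambda_e=\kappa_e$, and is decoded jointly. In a cluster that does contain a window, every packet is loose or lies in a fully active window.

A loose packet has no interference on a fraction $1-\alpha$ of its symbols. Treating its neighbor as noise on the rest succeeds whenever
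\[
r<(1-\alpha)C_1+\alpha(C_2-C_1)=C_2/2+(1/2-\alpha)J,
\]
that is, whenever $\theta<1/2-\alpha$. This proves the upper bound in both cases.

\subsection*{Lower bound}
Posteriors are now conditioned on the codebooks, and probabilities are averaged over them. Let $K$ be a window. For each proper subinterval $K'$, Lemma \ref{LemMAC} and Fano's inequality give $\mathbb E\phi(K')=o(N)$. By Lemma \ref{LemSpec} and (\ref{chain}), $K$ is blocked with probability $1-o(1)$. By (\ref{guess}), the packets of fully active windows are lost. They contribute $F(n,\sigma)$.

Now let $\sigma=2$ and $\theta>1/2-\alpha$. Choose $\theta'$ slightly below $\alpha/n$, and split each codebook into subcodes of rate $r'=C_2/2+\theta'J$. Given the subcode indices, Lemma \ref{LemMAC} shows that all of $K$ can be decoded from $Y_K$. Thus $\mathbb E\phi(K)\le Nn(r-r')+o(N)$. Letting $\theta'\uparrow\alpha/n$ gives $\limsup\mathbb E\phi(K)/N\le J(n\theta-\alpha)$. Together with Lemma \ref{LemSpec} and $\phi\ge0$, this shows that $\phi(K)/N\to J(n\theta-\alpha)$ in probability.

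Let $v$ be adjacent to $K$, and put $I=K\cup\{v\}$. Then $\beta(I)=1/2$, so (\ref{chain}) and Lemma \ref{LemSpec} give
\[
-\log\pi(W_v\mid Y_I)=\phi(I)-\phi(K)\ge NJ(\theta-1/2+\alpha)-o(N)
\]
in probability. By (\ref{guess}), the loose packets are lost as well. They contribute a further $p^n(1-p)$. \qed

\section{Proof of Theorem \ref{ThmRegion} and Corollary \ref{CorSplit}}\label{AppRegion}
\subsection*{Achievability}
Give packet $v$ sole use of $Nu_v^-/C$ symbols in segment $v-1$ and of $Nu_v^+/C$ symbols in segment $v$. On each interval $K$, place a zigzag code of width $c_K/C$. By (\ref{pack}), these fit on disjoint symbols, up to $o(N)$. Since $C_1=C_2=C$, the zigzag code delivers a rate arbitrarily close to $c_K$ for each active packet of $K$, unless $K\subseteq A$. Letting the rate back-off vanish slowly achieves the right side of (\ref{deliver}).

\subsection*{Converse}
Here $N\kappa_e$ denotes the exact segment length, and all information quantities are conditioned on $\omega$. Put
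\[
f(S)=\frac1N\MI(W_S;Y_S)=\frac1N\MI(W_S;Y_U\mid W_{U\setminus S}).
\]
Because the messages are independent, $f$ is submodular. It is also additive over the maximal runs of $S$. For $a<b$, define
\[
c_{[a,b]}=f([a,b-1])+f([a+1,b])-f([a,b])-f([a+1,b-1])\ge0 .
\]
Induction on the length of an interval, followed by additivity, gives
\begin{equation}\label{mobius}
f(S)=\sum_{v\in S}f(\{v\})-\sum_{K\subseteq S}c_K\qquad\text{for all }S\subseteq U.
\end{equation}
Let
\[
u_v=f(U)-f(U\setminus\{v\})=f(\{v\})-\sum_{K\ni v}c_K .
\]
This equals $\MI(W_v;Y_U)/N$, so it is nonnegative.

By Fano's inequality, the size of a part times its probability of correct decoding is at most $\log 2$ plus its mutual information with $Y_A$. Summing over the independent parts of $W_v$ gives
\begin{align}
d_v(A)-O(1/N)&\le\frac1N\MI(W_v;Y_A)=f(A)-f(A\setminus\{v\})\nonumber\\
&=u_v+\sum_{K\ni v,\ K\not\subseteq A}c_K .\label{fano}
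\end{align}

It remains to split each $u_v$ so that (\ref{pack}) holds. Let $\Lambda_e=\sum_{K\supseteq\{e,e+1\}}c_K$. We claim that, for $1\le i\le j+1\le2L+1$,
\begin{equation}\label{hall}
\sum_{v=i}^ju_v+\sum_{e=i-1}^j\Lambda_e=f([1,j])+f([i,2L])-f(U)\le C\sum_{e=i-1}^j\kappa_e .
\end{equation}
For the equality, expand the middle expression by (\ref{mobius}) and substitute $f(\{v\})=u_v+\sum_{K\ni v}c_K$. On both sides, the coefficient of $c_{[a,b]}$ is
\[
|[a,b]\cap[i,j]|-1+\mathbf 1\{a<i\}+\mathbf 1\{b>j\}.
\]

For the inequality, let $Y'$ be the part of $Y_U$ in segments $i,\dots,2L$. It involves no packet before $i$. Each output symbol adds at most $C$ to a mutual information, so
\begin{align*}
Nf([i,2L])&\le NC\kappa_{i-1}+\MI(W_{[i,2L]};Y')\\
&=NC\kappa_{i-1}+\MI(W_{[j+1,2L]};Y')+\MI(W_{[i,j]};Y'\mid W_{[j+1,2L]})\\
&\le\MI(W_{[j+1,2L]};Y_U)+NC\sum_{e=i-1}^j\kappa_e .
\end{align*}
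The last step uses that, given $W_{[j+1,2L]}$, the segments after $j$ contain only known inputs and independent noise. Finally, $\MI(W_{[j+1,2L]};Y_U)=N(f(U)-f([1,j]))$. This proves (\ref{hall}).

Taking $i=j+1$ shows that each residual capacity $C\kappa_e-\Lambda_e$ is nonnegative. Now sum (\ref{hall}) over the maximal runs of a set $S$. It follows that $\sum_{v\in S}u_v$ is at most the total residual capacity of the segments that $S$ touches. By the max-flow min-cut theorem, each $u_v$ can be split as $u_v^-+u_v^+$ between segments $v-1$ and $v$ within these capacities. This is (\ref{pack}). All the variables are bounded, so a subsequential limit in $N$ satisfies (\ref{pack}) and (\ref{deliver}). \qed

\subsection*{Throughput and loss}
Summing (\ref{pack}) over the segments gives
\begin{equation}\label{total}
\sum_vu_v+\sum_K(|K|-1)c_K\le C(L+\alpha).
\end{equation}
By (\ref{deliver}), the expected decoded amount per frame, divided by $N$, is at most
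\[
p\sum_vu_v+\sum_K|K|\,(p-p^{|K|})\,c_K .
\]
The ratio $k(p-p^k)/(k-1)$ tends to $p$ and exceeds $p$ for large $k$. So the maximum in (\ref{thr}) exists and is greater than $p$. Comparing with (\ref{total}) gives the upper bound in part 1. At $\alpha=1/2$, it is attained by setting $c_K=C/(2k-2)$ for every interval of the maximizing length $k$.

For part 2, take the limiting numbers from the converse, and put $c_{\{v\}}=r-f(\{v\})\ge0$. Sums over $K$ now include single packets. By (\ref{fano}), the expected lost amount, divided by $N$, is at least $\sum_Kh(|K|)c_K$. We also have
\[
\sum_K|K|c_K=2Lr-\sum_vu_v\le2Lr,\qquad \bar c:=\sum_Kc_K\ge2Lr-C(L+\alpha)=(2L\theta-\alpha)C,
\]
where the second bound uses (\ref{total}). The function $\breve h$ is convex and bounded on $[1,\infty)$, hence nonincreasing. Therefore
\[
\sum_Kh(|K|)c_K\ge\bar c\,\breve h(2Lr/\bar c),
\]
and the right side is nondecreasing in $\bar c$. Divide by the offered amount $2Lpr$ and let $L\to\infty$. Since $r/(\theta C)=\nu$, the lower bound is $\breve h(\nu)/(p\nu)$.

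Conversely, let $\alpha=1/2$, take a finitely supported $\mu$ with mean $\nu$, and set $c_K=\theta C\mu_{|K|}$. The part assigned to a single-packet interval is not transmitted. Away from the ends of the frame, each segment carries $\Lambda_e=\theta C(\nu-1)=C/2$, and each packet has rate $\theta C\nu=r$. The loss ratio tends to $\sum_k\mu_kh(k)/(p\nu)$. Taking the infimum over $\mu$ proves part 2. \qed

\end{document}
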